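# OVER-THE-AIR FEDERATED LEARNING UNDER ZERO-MEAN FADING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In analog over-the-air (A-OTA) federated learning, the server receives a fading-weighted sum of the clients' gradients. If the fading has zero mean, as it does when the channel phase is uniform and uncompensated, this signal has zero mean too. We determine when the server can nevertheless learn, with no change at the clients. For $N\ge2$ smooth, strongly convex losses, exact local gradients, and i.i.d. fading with a known law and finite moments of all orders, learning is possible if and only if the fading is not centered Gaussian. Our method estimates higher-order cumulants at nearby models and uses convexity to recover the signs that the channel has erased. For symmetric fading whose first $N$ even cumulants are nonzero, and condition number above $N$, the minimax optimality gap after $T$ rounds is $\Theta(T^{-1/(2N)})$ in every fixed dimension. For zero-mean fading with nonzero cumulants of orders $2,\dots,N+1$, the gap is $O(T^{-1/(N+1)})$, which is optimal in dimension one and for two clients.

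***Index Terms*—** Federated learning, over-the-air computing, phase uncertainty, cumulants, minimax rates.

## 1. INTRODUCTION

In A-OTA federated learning (FL), all clients transmit their gradients at once and the wireless channel adds them up [1–4]. The usual analyses rest on one identity: if the fading has mean $\mu_c>0$, the expected received vector is $\mu_c$ times the global gradient. To obtain a positive mean, the clients must track and compensate their channel phases.

The adaptive method ADOTA-FL of Wang, Chen, Yang and Quek [1] invites a closer look at this requirement. Its convergence bound involves the fading only through the second moment $\mu_c^2+\sigma_c^2$, so it reads the same when $\mu_c=0$. Its proof, however, treats the received vector as an unbiased gradient. Indeed, under symmetric fading and without momentum, the iterates of ADOTA-FL form a martingale and make no expected progress (Section 2).

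Existing remedies change the system. Blind FL [5] uses many receive antennas together with channel estimates at the server. Non-coherent schemes [6–8] have the clients re-encode their updates as energies, which can recover the rate of ideal averaging [7]. This leaves open a question about the original system: *if the clients keep sending plain gradients through zero-mean fading, can any server find the optimal model, and how fast?*

We answer it for smooth, strongly convex losses and known fading laws with finite moments. Exactly one family of laws prevents learning, namely the centered Gaussians (Theorem 3). Under a uniform phase, this is precisely Rayleigh fading. Every other zero-mean law admits a polynomial rate determined by its nonzero cumulants (Theorem 1). We prove lower bounds against all adaptive servers (Theorem 2). They match in every dimension for symmetric laws whose first $N$ even cumulants are nonzero, provided the condition number exceeds $N$. To our knowledge, these are the first guarantees and limits for uncoded A-OTA FL with zero-mean fading.

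The closest results come from statistics. Chen, De and Servedio [9] combine cumulants with Marcinkiewicz's theorem [10] to estimate the *magnitudes* of the weights in a linear form of i.i.d. variables. They identify the Gaussian as the exception for sparsity testing. We borrow their passage from cumulants to power sums. The algebra of inverting power sums is studied in [11]. Peng [12] proves stability of this inversion for nonconsecutive orders, and obtains minimax rates for Bernoulli–Gaussian dictionaries, *up to column signs* and with column norms bounded away from zero.

Neither restriction is affordable here. The global gradient is a signed sum, and our hardest instances have all local gradients close to zero. The main new ingredient is a sharp recovery bound for the signed sum along a monotone path (Lemma 1). Our lower bounds use moment matching, as in [12, 13], but the moments must now match at every possible query, along gradient fields of convex functions.

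## 2. SYSTEM MODEL

We use the model of [1]. One server and $N\ge2$ clients seek the minimizer $\boldsymbol w^*$ of

$$f(\boldsymbol w)=\frac1N\sum_{n=1}^N f_n(\boldsymbol w),\qquad \boldsymbol w\in\mathbb R^d. \tag{1}$$

In round $t$, the server broadcasts $\boldsymbol w_t$ and receives

$$\boldsymbol g_t=\frac1N\sum_{n=1}^N h_{t,n}\nabla f_n(\boldsymbol w_t)+\boldsymbol\xi_t. \tag{2}$$

The coefficients $h_{t,n}$ are unobserved i.i.d. copies of a real random variable $h$. The noise vectors $\boldsymbol\xi_t\sim\mathcal N(0,\sigma^2I_d)$, with $\sigma>0$, are independent of each other and of the fading. We write $\kappa_k$ for the $k$-th cumulant of $h$, so that $\kappa_1=\mu_c$.

A server policy may choose each $\boldsymbol w_t$, and a final output $\hat{\boldsymbol w}_T$, as any randomized function of its past observations. The minimax gap after $T$ rounds is

$$\mathcal R_T=\inf_{\text{policies}}\ \sup_{f_1,\dots,f_N}\ \mathbb E\big[f(\hat{\boldsymbol w}_T)-f(\boldsymbol w^*)\big]. \tag{3}$$

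The supremum is over $\lambda$-strongly convex, $L$-smooth losses with minimizers in the unit ball.

Suppose that $h$ is symmetric, meaning that $h$ and $-h$ have the same law. Without momentum, an ADOTA-FL step is a bounded odd function of $\boldsymbol g_t$. Its iterates are therefore a martingale, and Jensen's inequality gives $\mathbb Ef(\boldsymbol w_t)\ge f(\boldsymbol w_0)$. Moreover, negating any local gradient leaves the law of (2) unchanged. Even infinitely many observations at one model thus cannot, in general, determine the gradient there.

## 3. CUMULANT-BASED OVER-THE-AIR FEDERATED LEARNING

Let $h$ be non-Gaussian, with zero mean and finite moments. Let $2=k_1<k_2<\cdots$ be the even orders at which $\kappa_k\neq0$.

This sequence is infinite. Otherwise, for an independent copy $h'$, the symmetric variable $h-h'$ would have finitely many nonzero cumulants. Such a variable is Gaussian by Marcinkiewicz's theorem [10]. Independent summands of a Gaussian are Gaussian by Cramér's theorem [14], so $h$ would be Gaussian.

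The server works with the following $N$ orders:

$$\mathcal O=\begin{cases}\{2,3,\dots,N+1\}&\text{if }\kappa_2\kappa_3\cdots\kappa_{N+1}\ne0,\\ \{k_1,\dots,k_N\}&\text{otherwise,}\end{cases}\qquad K=\max\mathcal O. \tag{4}$$

Put $R=L/\lambda$ and $B=L(R+2)$. For $\boldsymbol x\in\mathbb R^N$, write $p_k(\boldsymbol x)=\sum_n x_n^k$. Let $\mathcal P$ be the set of paths $\boldsymbol b:[0,1]\to[-B,B]^N$ such that

$$\lambda(s'-s)\le b_n(s')-b_n(s)\le L(s'-s)\qquad\text{for all } n \text{ and } s\le s'. \tag{5}$$

*1) Probing:* Fix a model with $\|\boldsymbol w\|\le R$ and a coordinate $j$. The true path, defined by $a_n(s)=\partial_jf_n(\boldsymbol w+s\boldsymbol e_j)$, belongs to $\mathcal P$. The target is $\partial_jf(\boldsymbol w)=p_1(\boldsymbol a(0))/N$. When the server broadcasts $\boldsymbol w+s\boldsymbol e_j$, the $j$-th coordinate of $N\boldsymbol g_t$ has $k$-th cumulant

$$\kappa_k\,p_k(\boldsymbol a(s))+N^2\sigma^2\,\mathbf 1\{k=2\}. \tag{6}$$

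A cumulant of order $k\le K$ is a linear combination of products of at most $K$ moments. A block of $K$ observations therefore yields an unbiased estimate of it, using a different observation for each factor. Averaging over blocks and solving (6) gives unbiased estimates $\hat p_k(s)$ for $k\in\mathcal O$.

*2) Gradient Reconstruction:* Let $M$ be the integer in Lemma 1 below, and let $\ell\ge0$ be an accuracy index. For each level $i=0,\dots,\ell$, set $\delta_i=2^{-i}/M$. The server forms $\hat p_k(s)$ at every $s\in\{0,\delta_i,\dots,M\delta_i\}$ from

$$m_i=4^{Ki}\,8^{\ell-i} \tag{7}$$

fresh blocks. A path $\boldsymbol b\in\mathcal P$ *passes level $i$* if $|p_k(\boldsymbol b(s))-\hat p_k(s)|\le\delta_i^K/2$ at all these points and for all $k\in\mathcal O$.

The server keeps the paths that pass the longest initial run of levels, which may be the empty run. It returns the minimum of $p_1(\boldsymbol b(0))/N$ over these paths. Only the values at grid points matter, so this is a finite-dimensional semialgebraic problem with a compact feasible set. Comparing scales in this way follows the idea of Lepski's method [15].

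*3) Global Model Update:* The server runs projected gradient descent and raises the accuracy from stage to stage, a standard device for inexact gradients [16].

> **Algorithm 1** Cumulant-based A-OTA FL
>
> **Input:** $\boldsymbol w=\boldsymbol 0$, a budget of $T$ rounds, and an integer $S$ with $(1-\lambda/L)^S\le1/4$
>
> **for** stage $\ell=0,1,2,\dots$, **repeat** $S$ times:
> 1. Estimate every coordinate of $\nabla f(\boldsymbol w)$ with accuracy index $\ell$, obtaining $\hat{\boldsymbol g}$.
> 2. Replace $\boldsymbol w$ by the projection of $\boldsymbol w-\hat{\boldsymbol g}/L$ onto $\{\|\boldsymbol w\|\le R\}$.
>
> **Output:** the model at the end of the last stage completed within budget, or $\boldsymbol 0$ if there is none

## 4. ANALYSIS

All results hold under the following assumptions.

**Assumption 1.** *Each $f_n$ is $\lambda$-strongly convex and has an $L$-Lipschitz gradient, where $0<\lambda<L$. Its minimizer lies in the closed unit ball.*

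**Assumption 2.** *All moments of $h$ are finite. The server knows $N,\lambda,L,\sigma$ and the law of $h$.*

Positive constants $c,C$ may depend on these known quantities and on $d$, but not on $T$ or the losses. Write $\Delta(\boldsymbol x,\boldsymbol y)=\max_{k\in\mathcal O}|p_k(\boldsymbol x)-p_k(\boldsymbol y)|$. The first lemma shows that monotonicity makes up for the missing first power sum.

**Lemma 1.** *For either choice in (4), there are an integer $M\ge1$ and a constant $C$ with the following property. If $0<\delta\le1/M$ and $\boldsymbol a,\boldsymbol b\in\mathcal P$ satisfy*

$$\Delta(\boldsymbol a(s),\boldsymbol b(s))\le\delta^K\qquad\text{for }s\in\{0,\delta,\dots,M\delta\}, \tag{8}$$

*then $|p_1(\boldsymbol a(0))-p_1(\boldsymbol b(0))|\le C\delta$.*

*Proof.* See Appendix A.1. □

The entries of the paths need not be separated from each other or from zero.

**Theorem 1.** *If $h$ is non-Gaussian with zero mean, and $K$ is given by (4), then Algorithm 1 satisfies*

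$$\mathbb E\big[f(\hat{\boldsymbol w}_T)-f(\boldsymbol w^*)\big]\le C\,T^{-1/K}. \tag{9}$$

*Proof.* See Appendix A.2. □

**Theorem 2.** *Let $h$ have zero mean.*

*(a) If $h$ is symmetric and $L\sin\frac{\pi}{2N}>\lambda$, which holds when $L>N\lambda$, then $\mathcal R_T\ge cT^{-1/(2N)}$ for every $d$.*

*(b) If $h$ is symmetric and non-Gaussian, then $\mathcal R_T\ge cT^{-1/k_{N-1}}$ for every $d$. This improves to $cT^{-1/k_N}$ if $N=2$, or if $d=1$ and $L>2\lambda$.*

*(c) With no symmetry assumption, $\mathcal R_T\ge cT^{-1/N}$ for every $d$. This improves to $cT^{-1/(N+1)}$ if $N=2$ or $d=1$.*

*Proof.* See Appendix A.3. □

**Theorem 3.** *For every $N\ge2$ and $d\ge1$, and whatever the mean of $h$, we have $\mathcal R_T\to0$ if and only if $h$ is not centered Gaussian. Here $h\equiv0$ counts as centered Gaussian.*

*Proof.* See Appendix A.4. □

Under a positive fading mean, more clients are observed to improve training [1, 2]. Under zero mean, Theorem 2(c) shows that reaching gap $\epsilon$ takes $\Omega(\epsilon^{-N})$ rounds in the worst case. Phase compensation, or re-encoding at the clients, is thus what keeps the number of clients out of the exponent.

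## 5. EXAMPLES

We evaluate the results for specific channels in closed form; we report no simulations.

Suppose the server takes the in-phase component of a channel with amplitude $\rho$ and an independent uniform phase $\vartheta$, both redrawn every round. Then $h=\rho\cos\vartheta$. A rotation-invariant planar law is determined by one marginal, so $h$ is Gaussian exactly when $\rho$ is Rayleigh or identically zero. In that case the quadrature component is a conditionally independent copy of (2), and observing it does not restore learning.

For Rician fading with a uniform line-of-sight phase, $h=A\cos\vartheta+Z$, where $A>0$ and $Z$ is an independent centered Gaussian. The characteristic function of $\cos\vartheta$ is $J_0(t)=\prod_i(1-t^2/j_i^2)$, where the $j_i$ are the positive zeros of $J_0$. The coefficient of $t^{2m}$ in its logarithm is $-\sum_i j_i^{-2m}/m\ne0$. Hence $k_N=2N$, however weak the line-of-sight component is. The product formula for $\cos t$ gives the same conclusion for a random sign.

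| Fading | Order of $\mathcal R_T$ | Conditions |
|---|---|---|
| Rayleigh, uniform phase | $1$ | all $d$ |
| Rician or constant amplitude, uniform phase | $T^{-1/(2N)}$ | all $d$, $L>N\lambda$ |
| Uniform random sign | $T^{-1/(2N)}$ | all $d$, $L>N\lambda$ |
| Centered exponential | $T^{-1/(N+1)}$ | $d=1$ or $N=2$ |

## 6. CONCLUSION

Under Assumptions 1 and 2, plain analog gradients suffice for learning under every fading law except the centered Gaussians. Cumulants reveal power sums of the local gradients, and convexity determines their signed sum. Our rates are optimal in the cases where Theorem 2 matches Theorem 1. The exact exponent remains open in the other cases, including well-conditioned losses and asymmetric fading when $d\ge2$ and $N\ge3$. The results concern communication rounds: we have not optimized the constants or the server's computation.

## A. APPENDIX

### A.1. Proof of Lemma 1

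We use three facts. First, if $P$ is monic of degree $m\ge1$ with real roots, then every interval $I$ satisfies

$$\int_I|P|\ge c_m|I|^{m+1}. \tag{10}$$

Indeed, at least half of $I$ lies at distance at least $|I|/(4m)$ from all the roots.

Second, for distinct nonnegative integers $\beta_j$, the determinant $\det(t_i^{\beta_j})$ equals $\pm\prod_{i<i'}(t_i-t_{i'})$ times a Schur polynomial. This polynomial is nonzero and has nonnegative coefficients [17, Ch. I]. In particular, the determinant is nonzero at distinct positive $t_i$.

Third, let $\boldsymbol x,\boldsymbol y\in[-B,B]^N$ be sorted increasingly. Let $I_n$ be the closed interval between $x_n$ and $y_n$, and put $\chi_n=\operatorname{sgn}(x_n-y_n)$. If $n<m$ and $\chi_n=-\chi_m\ne0$, then $I_n$ lies to the left of $I_m$. For example, $\chi_n=1$ gives $y_n<x_n\le x_m<y_m$.

Let $\nu\le N-1$ be the number of sign changes of $(\chi_n)$, ignoring zeros. Choose points $z_1<\dots<z_\nu$ separating the intervals of successive runs. For one choice of sign, $\pm\prod_i(t-z_i)$ has weakly the sign $\chi_n$ on every nondegenerate $I_n$. We call any polynomial with this property *aligned*.

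If $q$ is a combination of the monomials $t^{k-1}$, $k\in\mathcal O$, with bounded coefficients, then

$$\Big|\sum_n\chi_n\int_{I_n}q\Big|\le C\Delta(\boldsymbol x,\boldsymbol y). \tag{11}$$

When $q$ is aligned, the left side equals $\sum_n\int_{I_n}|q|$.

**Case 1: $\mathcal O=\{k_1,\dots,k_N\}$.**

*Step 1: magnitudes.* Let $\boldsymbol x,\boldsymbol y\in[0,B]^N$ be sorted, so that the $z_i$ are positive. Form the determinant with nodes $t,z_1,\dots,z_\nu$ and exponents $k_1-1,\dots,k_{\nu+1}-1$. By the second fact, a nonzero multiple of it is an aligned polynomial

$$q(t)=\pm H(t)\prod_i(t-z_i),$$

where $H$ has nonnegative coefficients, has degree at most $K-1-\nu$, and satisfies $H(B)=1$. Thus $q$ has bounded coefficients, and $H(t)\ge(t/B)^{K-1-\nu}$ on $[0,B]$. By (10) and (11),

$$\|\boldsymbol x-\boldsymbol y\|_\infty^K\le C\Delta(\boldsymbol x,\boldsymbol y).$$

All orders in $\mathcal O$ are even. So there is an integer $C_0\ge1$ such that, at every grid point $s$ in (8), some permutation $\pi$ satisfies

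$$\big||a_n(s)|-|b_{\pi(n)}(s)|\big|\le C_0\delta\qquad\text{for all }n. \tag{12}$$

*Step 2: signs.* Choose integers $A\ge2/\lambda$ and $Q\ge2LA+1$, and set $M=AC_0Q^{N(2N+1)}$. The $2N+1$ numbers $0,|a_n(0)|,|b_n(0)|$ have at most $N(2N+1)$ pairwise distances. Hence, for some $r=C_0\delta Q^j$ with $0\le j\le N(2N+1)$, none of these distances lies in $(r,Qr]$.

Apply (12) at the grid point $s=Ar$, and consider a matched pair $a=a_n$, $b=b_{\pi(n)}$. By (5),

$$\big||a(0)|-|b(0)|\big|\le r+2LAr\le Qr.$$

By the choice of $r$, this distance is at most $r$. If $a(0)b(0)\ge0$, we obtain $|a(0)-b(0)|\le r$.

Otherwise, say $a(0)>0>b(0)$. If $|b(0)|>Qr$, then $b(s)<0$, and (5) gives

$$|a(s)|-|b(s)|\ge-r+2\lambda Ar>r.$$

This contradicts (12). So $|b(0)|\le Qr$, which forces $|b(0)|\le r$ and $|a(0)-b(0)|\le3r$. Summing over the pairs proves Case 1.

**Case 2: $\mathcal O=\{2,\dots,N+1\}$.**

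Sort both paths at every $s$. This preserves (5), because order statistics are monotone and commute with common shifts. Define $I_n,\chi_n,\nu$ from $\boldsymbol a(s)$ and $\boldsymbol b(s)$. Inequality (11) now applies to polynomials of degree at most $N$ that vanish at zero.

Call a grid point *exceptional* if $\nu=N-1$ and zero is interior to some $I_i$.

*Step 1: one nonexceptional point suffices.* At a nonexceptional point $s$, there is an aligned polynomial of the required kind:

- If $\nu\le N-2$, take $\pm t^2\prod_i(t-z_i)$.
- If $\nu=N-1$ and zero lies between consecutive intervals, use zero as a separator and take $\pm\prod_i(t-z_i)$.
- If $\nu=N-1$ and all intervals lie on one side of zero, take $\pm t\prod_i(t-z_i)$.

By (10), (11) and $|I_n|\le2B$, we get $|I_n|^{N+1}\le C\delta^{N+1}$ for every $n$. So $|p_1(\boldsymbol a(s))-p_1(\boldsymbol b(s))|\le C\delta$. By (5), the difference at zero is at most $(C+NLM)\delta$, as required.

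*Step 2: setting up a contradiction.* Set $M=2NA$, where the integer $A$ will be chosen large. Constants in the rest of this proof do not depend on $A$.

Suppose that the points $0,A\delta,\dots,2NA\delta$ are all exceptional. Three of them, $s_0<s_1<s_2$, share the same index $i$. Write $I_n=[l_n,r_n]$ at $s_1$ and $I_n'=[l_n',r_n']$ at $s_2$. Each family is ordered from left to right, with disjoint interiors and alternating signs.

Put $\eta=\lambda A\delta$. The endpoints of the intervals also obey (5), and the right endpoint with index $i$ was already positive at $s_0$. Hence

$$r_i\ge\eta,\qquad r_n'-r_n\ge\eta,\qquad 0\le l_n'-l_n\le 2NL\eta/\lambda. \tag{13}$$

We now choose new points $z_n\in I_n$, with $z_i=0$, and define

$$P(t)=\prod_{n=1}^N(t-z_n),\qquad J_n=\int_{I_n}\operatorname{sgn}(t-z_n)\,|P(t)|\,dt.$$

Each $J_n$ is continuous in these points. It is positive when $z_n=l_n$ and negative when $z_n=r_n$. By the Poincaré–Miranda theorem, the points $z_n$, $n\ne i$, can be chosen so that $J_n=0$ for all $n\ne i$. Every $z_n$ is then interior to $I_n$.

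At $s_2$, put $z_n'=\max(z_n,l_n')\in I_n'$, so that $z_i'=0$. Define $P'$ and $J_n'$ in the same way from these points and the intervals $I_n'$. Primes here do not denote derivatives.

Inside $I_n$, the sign of $P$ is $(-1)^{N-n}\operatorname{sgn}(t-z_n)$, and likewise for $P'$. Since the $\chi_n$ alternate, (11) gives

$$|J_i|=\Big|\sum_nJ_n\Big|\le C\delta^K,\qquad\Big|\sum_nJ_n'\Big|\le C\delta^K. \tag{14}$$

*Step 3: monotonicity.* If $z_n'=l_n'$, then clearly $J_n'\ge0$. Otherwise $l_n'<z_n=z_n'<r_n$, which includes the case $n=i$. On $(l_n',r_n)$, consider

$$\rho_n(t)=\prod_{m\ne n}\frac{|t-z_m'|}{|t-z_m|}.$$

For $m<n$ we have $z_m\le z_m'\le l_n'<t$, and the factor equals $1-(z_m'-z_m)/(t-z_m)$. For $m>n$ we have $t<r_n\le z_m\le z_m'$, and the factor equals $1+(z_m'-z_m)/(z_m-t)$. So $\rho_n$ is positive and nondecreasing.

It follows that $\operatorname{sgn}(t-z_n)|P'|\ge\rho_n(z_n)\operatorname{sgn}(t-z_n)|P|$ on $(l_n',r_n)$. The integrand of $J_n$ is nonpositive on $[l_n,l_n']$. Therefore

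$$J_n'\ge\rho_n(z_n)J_n+\int_{r_n}^{r_n'}|P'|. \tag{15}$$

In particular, $J_n'\ge0$ for every $n\ne i$.

In $\rho_i(0)$, the factors with $m<i$ are at most $1$. Those with $m>i$ are at most $1+2NL/\lambda$ by (13), since $z_m'-z_m\le l_m'-l_m$ and $z_m\ge r_i$. Thus $\rho_i(0)\le C$. Combining (10) and (13)–(15),

$$C\delta^K\ge\sum_nJ_n'\ge J_i'\ge c(\lambda A\delta)^K-C\delta^K.$$

This fails for large $A$. So a nonexceptional grid point exists, and Step 1 completes the proof. □

### A.2. Proof of Theorem 1

Condition on the current model, and fix a coordinate and an accuracy index $\ell$. The true path is bounded by $B$, so each block estimate has bounded variance. By Chebyshev's inequality and (7), the true path fails level $i$ with probability at most

$$\frac{C}{m_i\delta_i^{2K}}\le C\,8^{-(\ell-i)}.$$

Let $i_*$ be the first level that it fails, with $i_*=\ell+1$ if it fails none. If $i_*\ge1$, both the true path and the selected path pass level $i_*-1$. Lemma 1 then bounds the estimation error by $C2^{-i_*}$. If $i_*=0$, the same bound holds by boundedness. Summing over the coordinates,

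$$\mathbb E\|\hat{\boldsymbol g}-\nabla f(\boldsymbol w)\|^2\le C4^{-\ell}+C\sum_{i=0}^{\ell}4^{-i}8^{-(\ell-i)}\le C4^{-\ell}. \tag{16}$$

Since $K\ge3$, we have $\sum_i m_i\le2\cdot4^{K\ell}$. Stages $0,\dots,\ell$ therefore use at most $C4^{K\ell}$ rounds in total.

Next, $\lambda\|\boldsymbol w^*\|\le\|\nabla f(\boldsymbol 0)\|\le L$, so $\|\boldsymbol w^*\|\le R$. An exact gradient step of size $1/L$ multiplies the distance to $\boldsymbol w^*$ by at most $1-\lambda/L$, and the projection does not increase it.

Let $u_\ell$ be the root-mean-square distance to $\boldsymbol w^*$ after stage $\ell$, with $u_{-1}\le R$. By (16) and Minkowski's inequality,

$$u_\ell\le u_{\ell-1}/4+C2^{-\ell}.$$

Hence $u_\ell\le C2^{-\ell}$, and the expected gap is at most $Lu_\ell^2/2\le C4^{-\ell}$. The last completed stage satisfies $T\le C4^{K(\ell+1)}$, which gives (9). □

### A.3. Proof of Theorem 2

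Call two tuples $(F_n)$ and $(G_n)$ of $\lambda$-strongly convex, $L$-smooth functions a *hard pair* if their sums have different minimizers and $\nabla F_n=\nabla G_n$ outside a bounded set for every $n$. The pair *matches at order $k$* if

$$\sum_n\langle\nabla F_n(\boldsymbol w),\boldsymbol u\rangle^k=\sum_n\langle\nabla G_n(\boldsymbol w),\boldsymbol u\rangle^k\qquad\text{for all }\boldsymbol w,\boldsymbol u\in\mathbb R^d. \tag{17}$$

**Lemma 2.** *Let $D\ge2$ be an integer. If a hard pair matches at every order $k<D$ with $\kappa_k\ne0$, then $\mathcal R_T\ge cT^{-1/D}$.*

*Proof.* For small $\varepsilon>0$, the tuples $\varepsilon^2F_n(\cdot/\varepsilon)$ and $\varepsilon^2G_n(\cdot/\varepsilon)$ satisfy Assumption 1. Their global minimizers are at least $c\varepsilon$ apart. By strong convexity, their two optimality gaps sum to at least $c\varepsilon^2$ at every point.

Outside the rescaled bounded set, the two observation laws coincide. Inside it, after division by $\sigma$, they are the laws of $\varepsilon X+Z$ and $\varepsilon Y+Z$, where $Z$ is an independent standard Gaussian. The moments of $X$ and $Y$ are bounded uniformly over queries. By (17), all their one-dimensional projections have equal cumulants below order $D$. Hence their joint moments agree below order $D$.

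Let $U=\varepsilon X\,\mathbf 1\{\|\varepsilon X\|\le1\}$, and define $V$ likewise from $Y$. Each truncation changes the variable with probability at most $C\varepsilon^{2D}$. It therefore moves the observation law by at most $C\varepsilon^{2D}$ in squared Hellinger distance. It changes each joint moment of order below $D$ by at most $C\varepsilon^D$.

Let $\gamma$ be the standard Gaussian density, and put $\psi_y(u)=\exp(\langle y,u\rangle-\|u\|^2/2)$. The densities of $U+Z$ and $V+Z$ are $p(y)=\gamma(y)\mathbb E\psi_y(U)$ and $q(y)=\gamma(y)\mathbb E\psi_y(V)$.

On the unit ball, $\psi_y\ge e^{-\|y\|-1/2}$, and its derivatives up to order $D$ are bounded by $Ce^{2\|y\|}$. Taylor expansion at $u=0$ through order $D-1$ gives $|p(y)-q(y)|\le C\varepsilon^D\gamma(y)e^{2\|y\|}$. Thus

$$\int(\sqrt p-\sqrt q)^2\le\int\frac{(p-q)^2}{q}\le C\varepsilon^{2D}\int\gamma(y)e^{5\|y\|}dy\le C\varepsilon^{2D}.$$

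By the triangle inequality, the untruncated laws have Hellinger affinity at least $1-C\varepsilon^{2D}$ at every query.

Fix the server's random seed, and integrate out the observations from last to first. The two transcript densities have affinity at least $(1-C\varepsilon^{2D})^T$. This is at least $1/2$ for $\varepsilon=c_0T^{-1/(2D)}$ with $c_0$ small. By Cauchy–Schwarz, the minimum of the two densities then has integral at least $1/8$. So the two expected gaps sum to at least $c\varepsilon^2$, and averaging over the seed proves the lemma. □

We now construct three families $(F_n^\theta)$. In each, the Hessians at $\theta=0$ have eigenvalues in a compact subset of $(\lambda,L)$. The gradients depend smoothly on $(\boldsymbol w,\theta)$ and do not depend on $\theta$ outside a fixed ball. Their sum at the origin is zero for $\theta=0$ and nonzero for small $\theta\ne0$. Consequently $(F_n^0)$ and $(F_n^\theta)$ form a hard pair for small $\theta\ne0$.

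Fix $\lambda_0\in(\lambda,L)$ and a smooth cutoff $\phi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Recall that a field of the form $\omega(\|\boldsymbol w\|)\boldsymbol w$ is a gradient.

**Construction I: rotating $m\le N$ clients.** Put $\theta_n=(2n-m-1)\pi/(2m)$ for $n\le m$. Choose $A$ with $A\cos\theta_n\in(\lambda,L)$ for all $n\le m$. This is always possible for $m=2$, since the two cosines are equal. It is possible for general $m$ if $L\sin\frac{\pi}{2m}>\lambda$.

Take a smooth function $W$ supported in the unit ball, with $\nabla W(\boldsymbol 0)\ne\boldsymbol 0$ and sufficiently small second derivatives. Define

$$\nabla F_n^\theta(\boldsymbol w)=A\cos\big(\theta_n+\theta\phi(\|\boldsymbol w\|)\big)\,\boldsymbol w+\sin(\theta_n+\theta)\,\nabla W(\boldsymbol w),\qquad n\le m. \tag{18}$$

Give the remaining clients the loss $\lambda_0\|\boldsymbol w\|^2/2$. Since $\sum_n\sin\theta_n=0$, the gradients at the origin sum to $\sin\theta\,(\sum_n\cos\theta_n)\nabla W(\boldsymbol 0)$, as required.

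Because $\phi(\|\boldsymbol w\|)=1$ on the support of $W$, for $n\le m$ we have

$$\langle\nabla F_n^\theta(\boldsymbol w),\boldsymbol u\rangle=\operatorname{Re}\big(\zeta\, e^{\mathrm i(\theta_n+\theta\phi(\|\boldsymbol w\|))}\big),\qquad\zeta=A\langle\boldsymbol w,\boldsymbol u\rangle-\mathrm i\langle\nabla W(\boldsymbol w),\boldsymbol u\rangle.$$

The $2j$-th power of this expression contains only the harmonics $e^{2\mathrm il(\theta_n+\theta\phi)}$ with $|l|\le j$. Moreover, $\sum_ne^{2\mathrm il\theta_n}=0$ for $0<|l|<m$, which is the classical design property of regular polygons [18]. For $j<m$, only $l=0$ survives the sum over $n$, and that term does not depend on $\theta$. So the pair matches at orders $2,4,\dots,2m-2$.

With Lemma 2, the choice $m=N$ proves (a). It also proves the improved bounds in (b) and (c) for $N=2$.

For the other two constructions, let $\mathcal S$ be a set of $m-1$ integers, each at least $2$. Call $\boldsymbol\alpha\in\mathbb R^m$ *regular* if the matrix $(\alpha_n^{k-1})_{n\le m,\ k\in\{1\}\cup\mathcal S}$ is nonsingular. The power sums of these orders are then local coordinates near $\boldsymbol\alpha$. Hence, for $\boldsymbol x$ near $\boldsymbol\alpha$ and small $\theta$, there is a smooth map $\Gamma$ with

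$$\Gamma(\boldsymbol x,0)=\boldsymbol x,\qquad p_1(\Gamma(\boldsymbol x,\theta))=p_1(\boldsymbol x)+\theta,\qquad p_k(\Gamma(\boldsymbol x,\theta))=p_k(\boldsymbol x)\ \ (k\in\mathcal S). \tag{19}$$

**Construction II: radial losses in any dimension.** Take $m=N-1$ and distinct $\alpha_n\in(\lambda,L)$. This point is regular for every $\mathcal S$, by the second fact in Appendix A.1. Define

$$\nabla F_n^\theta(\boldsymbol w)=\Gamma_n\big(\boldsymbol\alpha,\theta\phi(\|\boldsymbol w-\boldsymbol e_1\|)\big)(\boldsymbol w-\boldsymbol e_1)\quad(n<N),\qquad\nabla F_N^\theta(\boldsymbol w)=\lambda_0\boldsymbol w+p_1(\boldsymbol\alpha)\boldsymbol e_1.$$

The gradients at the origin sum to $-\theta\boldsymbol e_1$. The first $N-1$ gradients are parallel at every point, so (19) gives matching at all orders in $\mathcal S$.

The choices $\mathcal S=\{k_1,\dots,k_{N-2}\}$ and $\mathcal S=\{2,\dots,N-1\}$ prove the first bounds in (b) and (c), respectively.

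**Construction III: dimension one.** Take $m=N$ and a regular $\boldsymbol\alpha$ with $p_1(\boldsymbol\alpha)=0$. For a small fixed $r>0$, define

$$\frac{dF_n^\theta}{dw}(w)=\begin{cases}\Gamma_n\big(\boldsymbol\alpha+\lambda_0w\boldsymbol 1,\ \theta\phi(|w|/r)\big),&|w|\le2r,\\ \alpha_n+\lambda_0w,&|w|>2r.\end{cases}$$

The derivatives at the origin sum to $\theta$, and the pair matches at all orders in $\mathcal S$. It remains to find $\boldsymbol\alpha$.

For (c), take $\mathcal S=\{2,\dots,N\}$. The matrix is a Vandermonde matrix, so any distinct entries with zero sum are regular.

For (b), take $\mathcal S=\{k_1,\dots,k_{N-1}\}$. Three cases remain.

- If $N\ge4$, let $\boldsymbol\alpha=\big(1,2,\dots,N-2,-\binom{N-1}{2},0\big)$. Expand the determinant along the row of the zero entry. Only odd exponents remain, so the result is, up to sign, a generalized Vandermonde determinant in the distinct positive numbers $|\alpha_n|$, $n<N$. It is nonzero.
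- If $N=3$ and $k_2\ge6$, let $\boldsymbol\alpha=(1,2,-3)$. With $j=k_2-1\ge5$, the determinant is $4\cdot2^j-3^j-5<0$.
- If $N=3$ and $k_2=4$, use Construction I with $m=3$ instead. It is available because $L>2\lambda$, and it matches at orders $2$ and $4$.

In each case Lemma 2 applies with $D=k_N$. □

### A.4. Proof of Theorem 3

If $\mu_c\ne0$, run Algorithm 1 with $\hat{\boldsymbol g}$ equal to the average of $4^\ell$ observations at $\boldsymbol w$, divided by $\mu_c$. Then (16) holds, and the argument of Appendix A.2 gives $\mathcal R_T\le C/T$. If $\mu_c=0$ and $h$ is non-Gaussian, Theorem 1 gives $\mathcal R_T\to0$.

Finally, let $h$ be centered Gaussian. The observation at $\boldsymbol w$ is then centered Gaussian with covariance

$$\frac{\kappa_2}{N^2}\sum_n\nabla f_n(\boldsymbol w)\nabla f_n(\boldsymbol w)^\top+\sigma^2I_d.$$

Construction I with $m=2$ gives a hard pair that matches at order $2$. Rescale it by a fixed $\varepsilon$ small enough for Assumption 1. The two instances have identical observation laws at every query, so every policy has the same output law on both. Their minimizers are a fixed positive distance apart, and strong convexity gives $\inf_T\mathcal R_T>0$. □
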